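\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem*{Hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\one}{\mathbf e}
\newcommand{\tot}[1]{\langle\mathbf e,#1\rangle}
\newcommand{\Wst}{W^{\mathrm{st}}}
\newcommand{\Wmax}{W^{\max}}

\begin{document}

\title[Cycles versus Steady States under Aggregate Crowding]
{Cycles versus Steady States for Distributed Renewable Resources with
Aggregate Crowding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A renewable resource migrates at positive rates between the nodes of a
network, is harvested at $f$ of them, and reproduces at a per capita rate that
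decreases with its total mass. Aggregate growth and utility are concave. We ask
whether a steady state maximizes long-run average welfare. It does if $f=1$ or
if utility is linear. However, for every strictly concave utility, every
$f\ge2$ and every positive number of reserves, there is an open set of networks
on which a periodic policy does better than every steady state. On each of
these networks, for all small discount rates, no path with convergent total
mass is optimal. We also determine the worst-case cost of stationarity. There
are networks with symmetric diffusion on which every steady state leaves $f-1$
extractors with almost nothing, while a cycle gives each extractor nearly an
equal part of the maximum sustainable yield nearly all of the time. For power
utility with curvature $\sigma<1$, the supremum of the welfare ratio is exactly
$f^\sigma$. For logarithmic utility, fixed $f\ge2$ and symmetric diffusion on
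$n$ nodes, the worst-case welfare gap is $(f-1)\log n+O(\log\log n)$.
\end{abstract}

\maketitle

\section{Introduction}

The long-run targets of resource management are usually steady states. The
maximum sustainable yield of a single stock is the basic example
\citep{Schaefer1954,Clark2010}, and spatial models extend it to a stationary
allocation of stocks and catches across patches \citep{SW2005}. The
justification is an averaging argument. With a convex technology and a concave
utility, the time average of a fluctuating path can be maintained forever and
is at least as good as the path itself. This is the golden rule of growth
theory \citep{Gale1967}.

Several recent models of mobile stocks on networks can be solved explicitly.
\citet{FFF24} and \citet{Calvia2024} treat linear growth. \citet{DFFF} introduce
\emph{aggregate crowding}: the stock $x_i$ at node $i$ grows by
$x_i\varphi(m)$, where $m$ is the total mass and $m\varphi(m)$ is concave. For
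three pairs of growth laws and utilities, they show that the planner gives each
extractor the catch $\theta^*m$, with $\theta^*$ explicit, provided that this
rule keeps all stocks nonnegative. They also show that the resulting path
converges to a steady state when $\theta^*$ is small relative to migration.
Otherwise the state constraints may bind. That case is not solved there, and
\citet{Calvia2024} leave its linear counterpart for future research.

Here we ask whether aggregate crowding admits a golden rule. When equal sharing
cannot be sustained, is some other steady state the best long-run use of the
resource? The averaging argument does not settle this. Total growth is concave,
but the local terms $x_i\varphi(m)$ are not, and they matter as soon as the
location of the stock limits who can catch it.

We work with general concave growth and utility, which need not be paired, and
with positive but otherwise arbitrary migration rates. A steady state always
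maximizes total yield, and it maximizes welfare if there is one extractor
(Theorem~\ref{th:bounds}). With strictly concave utility, at least two
extractors and at least one reserve, there is an open set of networks on which a
cycle does better than every steady state (Theorem~\ref{th:one}). Three nodes
are therefore enough.

Our main result, Theorem~\ref{th:main}, shows that the failure can be as large
as the elementary bounds allow, even under symmetric diffusion. Every steady
state may leave all extractors but one with almost nothing, while a cycle almost
attains the welfare of a planner who faces no spatial constraint. This gives the
exact worst-case cost of stationarity (Corollary~\ref{cor:price}). For
logarithmic utility and symmetric diffusion we find the leading term of that
cost in the number of nodes (Theorem~\ref{th:size}). In the logarithmic
framework of \citet{DFFF}, cycles can do better even without reserves
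(Proposition~\ref{pr:nores}). Finally, on the networks of Theorem~\ref{th:one} a
sufficiently patient discounting planner has no optimal steady state
(Theorem~\ref{th:disc}).

Optimal harvesting cycles are known to arise from nonconvex costs or increasing
returns \citep{LS1979,LKN2001} and from imperfectly selective fishing of age
classes \citep{Hannesson1975,Tahvonen2009}. Neither feature is present here.
Discounting can also produce cycles and chaos in concave models
\citep{BN1979,BM1986}. Those fluctuations do not improve on the golden rule, and
under standard assumptions they coexist with an optimal steady state
\citep{KM1986}. Closest on the mathematical side are \citet{CGG2014}, who
maximize the growth rate of a positive linear system and give a numerical
example in dimension three where periodic controls improve on constant ones. To
our knowledge, neither the failure of the golden rule under aggregate crowding
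nor its size has been established before.

Three ideas in the proofs come from elsewhere. Slow alternation between regimes
and small sinusoidal perturbations are standard devices of periodic control
\citep{Gilbert1977,BFG1973}. Relaxing the pressure on an exposed population, so
that it crowds out a protected one, is the principle of adaptive cancer therapy
\citep{Gatenby2009}. In our setting the protected population lives in a reserve.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:steady} gives the
general bounds, and Section~\ref{sec:cycles} the results on cycles.
Section~\ref{sec:disc} turns to discounting, and Section~\ref{sec:concl}
concludes. The proofs are in Appendix~\ref{app}.

\section{The Model}\label{sec:model}

\subsubsection*{State and control variables}
The dynamics are those of \citet{DFFF}. The nodes are $N=\{1,\dots,n\}$.
Extractors occupy $F=\{1,\dots,f\}$, with $f\ge1$, and $Z=N\setminus F$ is the
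set of reserves. The resource moves from $i$ to $j\ne i$ at rate $b_{ij}$. We set
$B=(b_{ij})$ and
\[
d_i=\sum_{j\ne i}b_{ij},\qquad (Lx)_i=\sum_{j\ne i}b_{ji}x_j-d_ix_i .
\]
With $\one=(1,\dots,1)^\top$, the stocks $X$ and the catches $c$ satisfy
\begin{equation}\label{eq:state}
X'=\varphi(m)X+LX-c,\qquad m=\tot{X}.
\end{equation}
A solution $(X,c)$ on $[0,\infty)$ is an \emph{admissible path} if $X(0)\ne0$,
$X\ge0$, and $c$ is locally integrable, nonnegative and zero on $Z$. The
following hypotheses hold unless we say otherwise.

\begin{Hypothesis}[N]
The network is complete: $b_{ij}>0$ for all $i\ne j$.
\end{Hypothesis}

\begin{Hypothesis}[S]
$\varphi\in C^1(0,\infty)$, $\varphi'<0$, and $\varphi(\bar m)=0$ for some
$\bar m>0$. The aggregate growth $g(m)=m\varphi(m)$ is strictly concave, with
$g(0+)=0$.
\end{Hypothesis}

\begin{Hypothesis}[U]
The utility $u:(0,\infty)\to\mathbb R$ is increasing and concave. We set
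$u(0)=u(0+)\in[-\infty,\infty)$.
\end{Hypothesis}

The rates in (N) may be arbitrarily small. The growth term in \eqref{eq:state}
extends continuously by $0$ at $X=0$. Since $m'=g(m)-\tot c$, every admissible
path is bounded and satisfies $\limsup_{t\to\infty}m(t)\le\bar m$.

Let $m^\circ$ maximize $g$. Then $C^\circ=g(m^\circ)$ is the maximum sustainable
yield of a non-distributed stock, and $H^\circ=\varphi(m^\circ)$ is the
corresponding extraction rate. For $0\le H<\varphi(0+)$ we write
$\mu(H)=\varphi^{-1}(H)$.

\begin{Example}
The three frameworks of \citet{DFFF}, with positive parameters, satisfy (S) and
(U). They are listed in Table~\ref{tab}. In each of them $f\theta^*$ tends to
$H^\circ$ as the discount rate vanishes. A network is \emph{Fickian} if
$b_{ij}=b_{ji}$, as in Example~1 of that paper.
\end{Example}

\begin{Remark}
For smooth $\varphi$, the second derivative of $x\mapsto x_i\varphi(\tot x)$ in
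the direction $v$ is $2\varphi'(m)v_i\tot v+x_i\varphi''(m)\tot v^2$. For
$n\ge2$ it takes both signs. Local growth is thus not concave, although the sum
over $i$ is.
\end{Remark}

\subsection{Steady states and long-run welfare}
The \emph{long-run welfare} of an admissible path is
\[
W=\limsup_{T\to\infty}\frac1T\int_0^T\sum_{i\in F}u(c_i(t))\,dt .
\]
A \emph{steady state} is a constant admissible path. We denote by $\Wmax$ the
supremum of $W$ over all admissible paths, and by $\Wst$ its supremum over
steady states.

The extraction rate $H=\tot c/m$ of a steady state equals $\varphi(m)$, so that
\begin{equation}\label{eq:steady}
c=(L+HI)x\ge0,\qquad c_k=0\quad(k\in Z).
\end{equation}
Conversely, a nonzero $x\ge0$ that satisfies \eqref{eq:steady} with
$0\le H<\varphi(0+)$ becomes a steady state when scaled to mass $\mu(H)$. Under
(N), every steady state satisfies
\begin{equation}\label{eq:cap}
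H\le d_k\qquad\text{for all }k\in Z,
\end{equation}
because otherwise the equation $c_k=0$ would force $x=0$.

\subsection{Seasonal policies}
A \emph{seasonal policy} is a rule $c_i=E_i(t)X_i$ whose efforts $E_i$ are
measurable and $T$-periodic, lie between two positive constants for $i\in F$,
and vanish for $i\in Z$. Write $E=\operatorname{diag}(E_i)$. The stock shares
under this policy are those of the linear system
\begin{equation}\label{eq:lin}
z'=(L-E(t))z .
\end{equation}
On a strongly connected network, the matrix $\Pi$ that maps $z(0)$ to $z(T)$ has
positive entries. We write its Perron root as $e^{-H_ET}$ and call the policy
\emph{sustainable} if $H_E<\varphi(0+)$.

\begin{Lemma}\label{lem:season}
Let the network be strongly connected, not necessarily complete, and let $E$ be
sustainable. Then \eqref{eq:state} with $c=EX$ has a unique positive
$T$-periodic solution $X^E$, whose mean extraction rate is $H_E$. Moreover:
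\begin{itemize}
\item[(i)] for each compact subset of the open orthant there is $M$ such that
every solution starting in it satisfies
$|\log X_i(t)-\log X^E_i(t)|\le Me^{-t/M}$;
\item[(ii)] $E$ remains sustainable on nearby networks, and $X^E$ depends
continuously on $B$.
\end{itemize}
\end{Lemma}

We call $X^E$ the \emph{cycle} of the policy and denote its welfare by $W_E$. By
(i), the policy earns $W_E$ from every positive initial stock.

\section{When Steady States Suffice}\label{sec:steady}

Let $L_Z$ be the principal submatrix of $L$ on the reserves, and let $-\ell<0$
be its dominant eigenvalue. Thus $\ell$ is the rate at which the reserves drain
in the absence of growth and of inflow from $F$, and $\ell\le d_k$ for $k\in Z$.
If $Z=\emptyset$, set $\ell=\infty$. Define
\[
\Psi(H)=g\bigl(\mu(\min\{H,H^\circ\})\bigr),\qquad \widehat C=\Psi(\ell)\le
C^\circ .
\]

\begin{Theorem}[General Bounds]\label{th:bounds}
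\leavevmode
\begin{itemize}
\item[(i)] Every admissible path satisfies
$\limsup_{T\to\infty}T^{-1}\int_0^T\tot c\,dt\le\widehat C$, and some steady
state has total catch $\widehat C$.
\item[(ii)] With the term $(f-1)u(0)$ omitted when $f=1$,
\begin{equation}\label{eq:bounds}
u(\widehat C)+(f-1)u(0)\le\Wst\le\Wmax\le f\,u(\widehat C/f).
\end{equation}
In particular, $\Wst=\Wmax$ if $f=1$, if $u$ is linear, or if some steady state
divides $\widehat C$ equally.
\item[(iii)] Every admissible path whose total mass converges has $W\le\Wst$.
\end{itemize}
\end{Theorem}

The last case of (ii) contains the undiscounted version of the regime solved by
\citet{DFFF}. Indeed, suppose that every rate into $F$ is at least $H^\circ/f$,
and let $\one_F$ be the indicator vector of $F$. Then
$L+H^\circ I-(H^\circ/f)\one_F\one^\top$ has nonnegative off-diagonal entries and
zero column sums. It therefore has a nonnegative null vector, which gives a
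steady state with $c_i=C^\circ/f$ for all $i\in F$.

By (i) and (iii), a path can improve on all steady states only by distributing
the catch better, and only if its total mass fluctuates forever.

\section{When Cycles Do Better}\label{sec:cycles}

\subsection{One reserve is enough}

\begin{Theorem}[Failure of the Golden Rule]\label{th:one}
Let $u$ be strictly concave and $2\le f<n$. There is a nonempty open set of
networks with $n$ nodes and $f$ extractors on which $\ell<\varphi(0+)$ and some
sustainable seasonal policy satisfies $W_E>\Wst$. The policy alternates between
two constant effort vectors.
\end{Theorem}

Hence, for strictly concave $u$ and given $n>f$, steady states suffice on all
networks if and only if $f=1$.

The mechanism is visible with three nodes. Node~2 receives little and loses
stock at rate $d$. It yields a substantial catch only if per capita growth
exceeds $d$, which requires a low total mass. Node~3 is a weakly fed reserve that
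drains at a rate below $d$. If the mass were kept low forever, the stock in the
reserve would grow without bound. No steady state can therefore supply extractor~2
with more than the small inflow. But the reserve starts small, and the planner
can keep the mass low for a long time. A season of lighter extraction then
raises the mass, crowding shrinks the stock in the reserve, and the process can
be repeated.

\subsection{The cost of stationarity}
The outer bounds in \eqref{eq:bounds} correspond to the worst and the best
division of the yield. Both can be approached on the same network.

\begin{Theorem}[Maximal Gap]\label{th:main}
Let $f\ge2$ and $\varepsilon>0$. There is a Fickian network with $f$ extractors
such that, on it and on all sufficiently close networks, $\ell<\varphi(0+)$ and
the following hold.
\begin{itemize}
\item[(i)] Every steady state satisfies $c_j\le\varepsilon m$ for $j=2,\dots,f$.
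\item[(ii)] Some sustainable seasonal policy has a cycle with
\[
\frac1T\int_0^T\Bigl|c_i(t)-\frac{C^\circ}f\Bigr|\,dt\le\varepsilon\quad(i\in F),
\qquad W_E\ge f\,u(C^\circ/f)-\varepsilon .
\]
\end{itemize}
If the network is not required to be Fickian, three reserves suffice.
\end{Theorem}

The network has three kinds of reserves. A large offshore area drains quickly,
and almost entirely into node~1. A smaller coastal area drains at rate $H^\circ$,
equally into all harvested nodes. A single slow reserve drains slightly more
slowly than the coast. By \eqref{eq:cap}, the slow reserve prevents the coast
from sustaining itself in a steady state. Under heavy extraction, however, the
coast holds almost all the stock during a long transient. A comparatively short
lean season restarts the transient before the slow reserve fills up.

\begin{Corollary}\label{cor:price}
Let $f\ge2$. Over all networks with $f$ extractors, and also over the Fickian
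ones,
\[
\sup\,(\Wmax-\Wst)=f\,u(C^\circ/f)-u(C^\circ)-(f-1)u(0).
\]
If $u(c)=c^{1-\sigma}/(1-\sigma)$ with $0<\sigma<1$, then
$\sup\,\Wmax/\Wst=f^\sigma$.
\end{Corollary}

\begin{table}[ht]
\caption{The frameworks of \citet{DFFF}, with $f\ge2$.}\label{tab}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c}
framework & $\varphi(m)$ & $u(c)$ & $H^\circ$ & worst case\\
\hline\hline
(S1)(U1) & $\Gamma(1-m^{\sigma-1}/K)$ & $\frac{c^{1-\sigma}}{1-\sigma}$, $\sigma>1$
& $\frac{\Gamma(\sigma-1)}\sigma$ & unbounded gap\\
\hline
(S2)(U1) & $m^{\sigma-1}-\delta$ & $\frac{c^{1-\sigma}}{1-\sigma}$, $\sigma<1$
& $\frac{\delta(1-\sigma)}\sigma$ & ratio $f^\sigma$\\
\hline
(S3)(U2) & $\Gamma(1-(\log m)/K)$ & $\log c$ & $\frac\Gamma K$ & unbounded gap
\end{tabular}
\end{table}

\begin{Remark}
No periodic path on the networks of Theorem~\ref{th:main} avoids lean times. Let
$\bar\varphi$ be the mean of $\varphi(m)$ along a $T$-periodic path, and set
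$w(t)=\exp\int_0^t(\bar\varphi-\varphi(m))$. Integrating $(wX)'$ over a period
gives $(L+\bar\varphi I)\int_0^TwX=\int_0^Twc$. A multiple of $\int_0^TwX$ is
thus a steady state, and (i) gives $\int_0^Twc_j\le\varepsilon\int_0^Twm$ for
$j\ge2$. So a version of the averaging argument survives, but its weights are
not the uniform ones by which welfare is measured.
\end{Remark}

\subsection{Dependence on the size of the network}
Let $\Delta_f(n)$ be the supremum of $\Wmax-\Wst$ over Fickian networks with $n$
nodes and $f$ extractors.

\begin{Theorem}[Size of the Gap]\label{th:size}
Let $u=\log$ and $f\ge2$. There is $M$, depending only on $f$ and $\varphi$,
such that for all large $n$
\[
(f-1)(\log n-2\log\log n)-M\ \le\ \Delta_f(n)\ \le\
(f-1)\log\frac{2n}f+f\log2 .
\]
\end{Theorem}

Thus, in the worst case and up to logarithmic factors, all catches in the best
steady state would have to be multiplied by $n^{1-1/f}$ to match a cycle.

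\subsection{Networks without reserves}
A Fickian network without reserves has the uniform steady state, which divides
$C^\circ$ equally. Without symmetry, cycles can do better even though every node
is harvested.

\begin{Proposition}\label{pr:nores}
In framework (S3)(U2), for every sufficiently large $n$, there is a nonempty
open set of networks with $f=n$ on which some sustainable seasonal policy
satisfies $W_E>\Wst$.
\end{Proposition}

\section{The Discounted Planner}\label{sec:disc}

We return to the criterion of \citet{DFFF}: for $\rho>0$ and a given initial
stock, maximize
\[
J=\int_0^\infty e^{-\rho t}\sum_{i\in F}u(c_i(t))\,dt .
\]
We allow a capacity constraint $c_i\le\bar c$. Their problem is the case
$\bar c=\infty$.

\begin{Theorem}[Absence of Optimal Steady States]\label{th:disc}
Suppose that $\ell<\varphi(0+)$ and that $W_E>\Wst$ for some sustainable seasonal
policy. There are $\rho_0>0$ and $\bar c_0<\infty$ such that, for all
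$\rho\in(0,\rho_0)$, all $\bar c\in[\bar c_0,\infty]$ and every nonzero initial
stock:
\begin{itemize}
\item[(i)] no path whose total mass converges is optimal, and in particular no
steady state is optimal;
\item[(ii)] if $\bar c<\infty$, an optimal path exists.
\end{itemize}
\end{Theorem}

The theorem applies to the networks of Theorem~\ref{th:one}. For strictly
concave $u$ and small $\varepsilon$, it also applies to those of
Theorem~\ref{th:main}. We do not claim that the supremum of $J$ is attained when
$\bar c=\infty$.

\section{Conclusions}\label{sec:concl}

Aggregate crowding reduces the planner's problem to a concave problem in one
variable as long as migration lets the catch be shared equally. Outside that
regime, steady states still maximize total yield, but they may distribute it
very badly. Seasonal extraction can then recover almost all of the lost welfare.
We have determined the largest possible loss and, for logarithmic utility and
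symmetric diffusion, its growth with the size of the network. Two questions
remain open: the shape of the exactly optimal paths, and whether the loss per
extractor is bounded on networks without reserves.

\appendix
\section{Technical Proofs}\label{app}

An overline denotes the mean over a period, and $h_i=c_i/m$. In each
construction we first describe a network $B^0$ in which all unlisted rates are
zero, and then pass to complete networks near $B^0$. A change of the time unit
multiplies $\varphi$, $B$ and $c$ by a common constant, which can be absorbed in
$u$. It preserves the hypotheses and changes $\log c$ only by a constant.

\subsection{Proofs for Sections \ref{sec:model} and \ref{sec:steady}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:season}}]
Let $z$ solve \eqref{eq:lin} with $z(0)=X(0)$. Then $X=mz/\tot z$, where
\begin{equation}\label{eq:mass}
(\log m)'=\varphi(m)-H(t),\qquad H=\frac{\tot{Ez}}{\tot z}=-(\log\tot z)' .
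\end{equation}
By Perron's theorem \citep[Section~8.2]{HJ2013}, $e^{kH_ET}\Pi^k$ converges
geometrically to a positive matrix of rank one. The Perron vector of $\Pi$ thus
generates the only positive $T$-periodic path of shares. The logarithms of all
other shares converge to those of this path exponentially, uniformly on compact
subsets of the open orthant. Likewise $H$ converges exponentially to a periodic
function $H^E$, whose mean is $H_E>0$.

Consider $v'=\varphi(e^v)-H^E(t)$. The displacement
$v(T)-v(0)=\int_0^T\varphi(e^v)\,dt-H_ET$ is continuous and strictly decreasing
in $v(0)$. It is negative for $v(0)=\log\bar m$. It is positive for $v(0)$ near
$-\infty$. Indeed, otherwise $v'\ge-\sup H^E$ would give
$v\le v(0)+T\sup H^E$ on $[0,T]$, and the mean of $\varphi(e^v)$ would exceed
$H_E$. Hence there is exactly one $T$-periodic solution $v^E$, and it defines
$X^E$.

For a solution $v=\log m$ of \eqref{eq:mass} we have, almost everywhere,
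\begin{equation}\label{eq:contract}
|v-v^E|'\le-|\varphi(e^v)-\varphi(e^{v^E})|+|H-H^E| .
\end{equation}
So $v-v^E$ is bounded. As $\varphi'$ is bounded away from zero on compact sets,
$v-v^E$ then decays exponentially. This proves (i).

A simple, strictly dominant eigenvalue and its normalized eigenvector depend
continuously on the matrix. The periodic shares, $H^E$ and the zero of the
displacement depend continuously on these data. This proves (ii).
\end{proof}

We shall use the lemma in the following form. Let $z>0$ be locally Lipschitz
with $T$-periodic shares and $z(t+T)$ a constant multiple of $z(t)$. Suppose
that $\tilde c=Lz-z'$ vanishes on $Z$, and that on $F$ it is bounded away from
zero over a period. Then $E_i=\tilde c_i/z_i$ is a seasonal policy, and $z(0)$
is the Perron vector of $\Pi$. If the policy is sustainable, its cycle has
$h_i=\tilde c_i/\tot z$.

\begin{proof}[\textbf{Proof of Theorem \ref{th:bounds}}]
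(i) The function $\Psi$ is nondecreasing and concave. Indeed, for $0<H<H^\circ$
and $m=\mu(H)>m^\circ$,
\[
\Psi'(H)=\frac{g'(m)}{\varphi'(m)}=m\,\frac{|g'(m)|}{|g'(m)|+\varphi(m)} .
\]
This is positive and increasing in $m$, hence decreasing in $H$. Beyond
$H^\circ$, $\Psi$ is constant.

Since $m$ is bounded and $m'=g(m)-\tot c$, it suffices to bound the time
averages of $g(m)$. If $Z=\emptyset$, we use $g\le C^\circ=\widehat C$.
Otherwise, let $\pi>0$ satisfy $\pi^\top L_Z=-\ell\pi^\top$. Then
$\langle\pi,X_Z\rangle'\ge(\varphi(m)-\ell)\langle\pi,X_Z\rangle$. By (N),
$\langle\pi,X_Z\rangle$ is positive for small $t>0$, hence for all $t>0$. It is
also bounded, so
\begin{equation}\label{eq:avg}
\limsup_{T\to\infty}\frac1T\int_0^T\varphi(m)\,dt\le\ell .
\end{equation}
The negative part of $\varphi(m(t))$ tends to zero, so \eqref{eq:avg} also holds
for $\varphi(m)^+$. Now $g(m)\le\Psi(\varphi(m)^+)$, and Jensen's inequality
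gives the bound $\widehat C$.

To attain it, apply the same constant effort $a\ge0$ at all nodes of $F$. The
dominant eigenvalue $-H(a)$ of $L-a\operatorname{diag}(\one_F)$ is continuous in
$a$. Its normalized eigenvector $y^a>0$ satisfies \eqref{eq:steady}, and
$H(a)=a\sum_{i\in F}y_i^a$. If $Z=\emptyset$, then $H(a)=a$. Otherwise $H(a)$ is
bounded, by the argument for \eqref{eq:cap}. Every limit $y$ of $y^a$ as
$a\to\infty$ is then supported on $Z$ and is a nonnegative eigenvector of $L_Z$.
Thus $H(a)\to\ell$, and $y$ satisfies \eqref{eq:steady} with $H=\ell$. In all
cases some steady state has rate $\min\{\ell,H^\circ\}$, and its total catch is
$\widehat C$.

(ii) The upper bound follows from (i) and Jensen's inequality. By concavity, any
division of $\widehat C$ has welfare at least $u(\widehat C)+(f-1)u(0)$.

(iii) Let $m(t)\to m_\infty$. Choose $T_k\to\infty$ along which the limsup
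defining $W$ is attained and the averages of $X$ and $c$ converge, say to
$\hat x$ and $\hat c$. By Jensen's inequality, $W\le\sum_{i\in F}u(\hat c_i)$. If
$m_\infty=0$, then $\hat c=0$ and the claim follows. Otherwise
$\tot{\hat x}=m_\infty$, and averaging \eqref{eq:state} gives
$\hat c=\varphi(m_\infty)\hat x+L\hat x$. So $(\hat x,\hat c)$ is a steady state.
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}

\emph{Step 1: two steady states on $F$.}
For $H_1\in(H^\circ,\varphi(0+))$ put $m_1=\mu(H_1)$ and $a=(H_1-H^\circ)m_1$.
If $H_1$ is close to $H^\circ$, then
\begin{equation}\label{eq:better}
u(g(m_1)-a)+(f-1)u\Bigl(\frac a{f-1}\Bigr)>u(C^\circ)+(f-1)u(0).
\end{equation}
This is clear if $u(0)=-\infty$. Otherwise, note that $g(m_1)=C^\circ-o(a)$,
since $g'(m^\circ)=0$ and $\varphi'(m^\circ)\ne0$. The difference of the two
sides, divided by $a$, therefore tends to $u'(0+)-u'(C^\circ-)>0$. Fix such an
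$H_1$.

Consider the network on $F$ alone with $b_{1j}=\beta$ and $b_{j1}=d$ for
$j\ge2$. A state of mass $m$ with $x_2=\dots=x_f=\xi$ is kept constant by
\begin{equation}\label{eq:star}
c_j=\beta x_1+(\varphi(m)-d)\xi\quad(j\ge2),\qquad c_1=g(m)-(f-1)c_2 .
\end{equation}
For $m=m_1$, the catch $c_j$ tends to $a/(f-1)$ as $\beta,x_1\downarrow0$ and
$d\downarrow H^\circ$. By \eqref{eq:better} we can fix $\beta>0$,
$d\in(H^\circ,H_1)$ and a steady state $x^1>0$ with positive catches, rate $H_1$
and welfare
\[
W_1>u(C^\circ)+(f-1)u(\beta\bar m).
\]

Let $\Sigma(\beta)$ be the maximum of $u(g(m)-(f-1)\alpha)+(f-1)u(\alpha)$ over
\[
0\le m\le\bar m,\qquad 0\le\alpha\le\beta m,\qquad (f-1)\alpha\le g(m).
\]
It is finite, upper semicontinuous in $\beta$, and smaller than $W_1$. Replacing
$m<m^\circ$ by $m^\circ$ preserves the constraints and does not lower the
objective. By concavity, $\Sigma(\beta)$ is thus approached by pairs with
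$m\ge m^\circ$ that satisfy all constraints strictly. For such a pair we have
$\varphi(m)<d$, and solving $c_j=\alpha$ in \eqref{eq:star} gives $\xi>0$ and
$x_1>0$.

Fix $\ell_0\in(H^\circ,d)$, and $p\in(0,1)$ with $pH_1+(1-p)H^\circ<\ell_0$. By
the previous paragraph there is a steady state $x^0>0$ with positive catches,
rate $H_0\le H^\circ$ and welfare $W_0$, such that
\[
pW_1+(1-p)W_0>\Sigma(\beta).
\]

\emph{Step 2: slow alternation.}
Let $E^0,E^1$ be the efforts of $x^0,x^1$. Apply $E^1$ for a time $pT$, then
$E^0$ for a time $(1-p)T$, and repeat. Take small closed balls around $x^0$ and
$x^1$ in the open orthant. We use Lemma~\ref{lem:season}(i) for each constant
effort. If $T$ is large, the path from $x^0$ lies in the appropriate ball at the
end of each season. Within a season, its utility and its extraction rate differ
from their stationary values by terms whose integrals are bounded independently
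of $T$. Hence, as $T\to\infty$,
\[
H_E\to pH_1+(1-p)H_0,\qquad W_E\to pW_1+(1-p)W_0 .
\]
Fix $T$ with $H_E<\ell_0$ and $W_E>\Sigma(\beta)$.

\emph{Step 3: the reserves.}
Obtain $B^0$ by adding $n-f$ reserves with $b_{k1}=\ell_0$ and no inflow. Its
matrix $\Pi$ is block triangular. One diagonal block is the positive matrix of
Step~2, and the other is $e^{-\ell_0T}I$. Since $H_E<\ell_0$, the eigenvalue
$e^{-H_ET}$ is still simple and strictly dominant, with the same eigenvector
extended by zero. The proof of Lemma~\ref{lem:season}(ii) uses only this
property. So $E$ is sustainable on complete networks $B$ near $B^0$, and as
$B\to B^0$ its cycle converges uniformly to that of Step~2. The welfare converges
too, since that cycle is positive on $F$.

For complete $B$ near $B^0$, \eqref{eq:cap} shows that every steady state has
$H<d_j$ for $j=2,\dots,f$. Therefore $c_j\le\beta'm$, where $\beta'$ is the
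largest rate into these nodes. Replacing $c_2,\dots,c_f$ by their mean gives
$\Wst\le\Sigma(\beta')$. Since $\beta'\to\beta$ as $B\to B^0$, we obtain
$W_E>\Wst$ for all complete $B$ near $B^0$. Finally,
$\ell\le d_n\to\ell_0<\varphi(0+)$. \qed

\subsection{Proof of Theorem \ref{th:main}}

Choose the time unit so that $H^\circ=1$, and hence $C^\circ=m^\circ$. Fix
\[
a_1=\frac1{2f},\qquad
1<\kappa<\min\Bigl\{\varphi(0+),\frac1{1-a_1}\Bigr\},\qquad
\chi=1-\kappa(1-a_1)>0 .
\]
Below, $M$ denotes large constants that depend only on $f$, $\varphi$ and $u$.
The constants in $O(\cdot)$ have the same dependence. The parameters of the
construction are integers $n_0$ and $n_1\ge f$ and a number $\eta\in(0,1)$, subject
to
\begin{equation}\label{eq:par}
\beta:=\frac{n_1}{\eta n_0}\le\frac1{2f},\qquad \eta\log n_0\le\frac1M .
\end{equation}
In particular $\eta$ is small. We set $\nu=n_1/(\kappa n_0)=\beta\eta/\kappa$, so
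that $1/n_0\le\nu\le\eta$. We also set $\kappa_j=\beta$ for $2\le j\le f$ and
$\kappa_1=\kappa-(f-1)\beta\ge\kappa/2$.

The network $B^0$ is symmetric. Besides $F$, it has:
\begin{itemize}
\item $n_0$ \emph{offshore} reserves, each joined to every $i\in F$ at rate
$\kappa_i$;
\item $n_1$ \emph{coastal} reserves, each joined to every $i\in F$ at rate $1/f$;
\item one \emph{slow} reserve, joined to node~1 at rate $1-\eta$.
\end{itemize}

\medskip
\emph{Step 1: steady states.}
Let $x\ge0$ satisfy \eqref{eq:steady} on $B^0$ with $0\le H\le1-\eta$, and put
$x^*=\max_{i\in F}x_i$. All offshore nodes have the same stock $p$, and all
coastal nodes the same stock $r$, where
\[
p=\frac{\sum_{i\in F}\kappa_ix_i}{\kappa-H}\ge\frac{x_1}2,\qquad
r=\frac{\sum_{i\in F}x_i}{f(1-H)}\le\frac{x^*}\eta .
\]
For $j\ge2$ we use $n_1/f\ge1>H$ and $n_1=\beta\eta n_0$ to get
\[
0\le c_j=n_0\beta(p-x_j)+\frac{n_1}f(r-x_j)+Hx_j
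\le n_0\beta\Bigl(p-x_j+\frac{x^*}2\Bigr).
\]
Thus $x_j\le p+x^*/2$. Together with $x_1\le2p$, this gives $x^*\le2p$. Hence
$c_j\le2\beta n_0p\le2\beta m$.

Now let complete networks converge to $B^0$. By \eqref{eq:cap} at the slow
reserve, every limit point of their steady-state shares and rates is of the kind
just considered. Consequently, on all complete networks near $B^0$, every steady
state satisfies
\begin{equation}\label{eq:poor}
c_j\le3\beta m\qquad(j=2,\dots,f).
\end{equation}
On these networks we also have $\ell<1<\varphi(0+)$.

\medskip
\emph{Step 2: a path of the linear system.}
We construct $z$ on $B^0$ with equal stocks within each group of reserves. Let
$P$, $R$ and $Q$ be the total offshore, coastal and slow stocks. Every node of
$F$ holds the stock
\[
s=\frac{a(t)}{\kappa n_0}(\kappa P+R),
\]
where $a$ has period $T=1/\eta$ and is chosen as follows. It equals $a_1$ during
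a \emph{lean season} of length $M\log n_0$. It equals
\[
a_0=\frac{\kappa-1}{2(\kappa+n_1)}<a_1
\]
during the rest of the period, apart from two linear transitions of length~$1$.
This is possible by \eqref{eq:par}. The catch $\tilde c=Lz-z'$ vanishes on the
reserves exactly when
\begin{equation}\label{eq:PRQ}
P'=a(\kappa P+R)-\kappa P,\qquad R'=\nu a(\kappa P+R)-R,\qquad
Q'=(1-\eta)(s-Q).
\end{equation}
The first two equations form a periodic linear system with positive off-diagonal
entries. By Perron's theorem it has a positive solution that is multiplied by a
constant over each period. The periodic ratio $q=R/P$ solves
\begin{equation}\label{eq:q}
q'=(\kappa-1)q+a(\kappa+q)(\nu-q).
\end{equation}
The right side is positive for $0<q\le\nu$, so $q>\nu$ at all times.

In the lean season, since $\nu$ is small, \eqref{eq:q} gives
$q'\le-\chi q/2-a_1q^2+\nu$. The quadratic term brings $q$ below a constant
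within one unit of time, whatever its initial value. The linear term then brings
$q$ down to $O(\nu)$ within a time $O(\log n_0)$. From then until the end of the
season,
\[
\lambda:=\frac{n_1s}R=\nu a\Bigl(\frac\kappa q+1\Bigr)
\]
is bounded below by a positive constant. We fix the constant in the length of
the lean season so large that $\int_0^T\lambda\,dt\ge2$.

In terms of $w=n_1Q/R$, the third equation in \eqref{eq:PRQ} reads
\[
w'=(\eta-\lambda)w+(1-\eta)\lambda .
\]
Since $\int_0^T(\eta-\lambda)\,dt\le-1$, it has a positive periodic solution,
which we use to define $Q$. From $(w-1)'\le(\eta-\lambda)(w-1)+\eta$ we obtain
\[
w(t)-1\le\eta\int_{-\infty}^t\exp\Bigl(\int_\tau^t(\eta-\lambda)\Bigr)d\tau
\le\sum_{k\ge0}e^{1-k}<5 .
\]
Therefore
\begin{equation}\label{eq:Q}
Q\le6R/n_1\qquad\text{at all times.}
\end{equation}

When $a=a_0$ and $q\le n_1$, \eqref{eq:q} gives $q'\ge(\kappa-1)q/2$. Since
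$q>\nu$ and $n_1/\nu=\kappa n_0$, the ratio reaches $n_1$ within a time
$O(\log n_0)$. It stays above $n_1$ as long as $a=a_0$. Call a time \emph{good}
if $a=a_0$ and $q\ge n_1$. The other times make up a fraction $O(\eta\log n_0)$
of the period.

\medskip
\emph{Step 3: the catches.}
For $i\in F$,
\[
\tilde c_i=\kappa_i(P-n_0s)+\frac1f(R-n_1s)+\mathbf 1_{\{i=1\}}(1-\eta)(Q-s)-s' .
\]
By \eqref{eq:PRQ} and $|a'|\le1$, the terms $s$, $n_1s$ and $s'$ are all
$O(\nu(P+R))$. Substituting $n_0s=aP+aR/\kappa$ yields
\begin{equation}\label{eq:catch}
\tilde c_i=\kappa_i(1-a)P+\Bigl(\frac1f-\frac{a\kappa_i}\kappa\Bigr)R
+\mathbf 1_{\{i=1\}}(1-\eta)Q+O\bigl(\beta\eta(P+R)\bigr).
\end{equation}
The coefficient of $P$ is at least $\beta/2$, and that of $R$ is at least
$1/(2f)$. By \eqref{eq:Q}, $\tot z=P+R+Q+fs\le M(P+R)$. Since $\eta$ is small,
the rates $h_i=\tilde c_i/\tot z$ and $H=\sum_{i\in F}h_i$ satisfy
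\[
h_i\ge\beta/M,\qquad H\le\kappa+O(\eta)\le\kappa'
\]
at almost all times, for a fixed $\kappa'\in(\kappa,\varphi(0+))$. At good times
we have $P\le R/n_1$ and $a\le1/n_1$, and \eqref{eq:Q} and \eqref{eq:catch} give
\[
h_i\ge\frac1M,\qquad h_i=\frac1f+O\Bigl(\frac1{n_1}+\eta\Bigr).
\]

\medskip
\emph{Step 4: welfare.}
By Step~3, $z$ defines a sustainable seasonal policy. By \eqref{eq:mass}, the
mass of its cycle lies in $[\mu(\kappa'),\bar m]$. As in \eqref{eq:contract},
\[
|\log(m/m^\circ)|'\le-|\varphi(m)-1|+|H-1| .
\]
Averaging over a period gives $\overline{|m-m^\circ|}\le M\,\overline{|H-1|}$.
Since $c_i=h_im$, it follows that
\begin{equation}\label{eq:L1}
\overline{|c_i-C^\circ/f|}\le M\Bigl(\frac1{n_1}+\eta\log n_0\Bigr).
\end{equation}
At good times $c_i$ lies in $[1/M,M]$, where $u$ is Lipschitz. At the other
times $c_i\ge\beta/M$. Hence
\begin{equation}\label{eq:welfare}
W_E\ge f\,u(C^\circ/f)-\frac M{n_1}-M\eta\log n_0\,\bigl(1+|u(\beta/M)|\bigr).
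\end{equation}
The network $B^0$ is strongly connected. By Lemma~\ref{lem:season}(ii), the
bounds \eqref{eq:L1} and \eqref{eq:welfare} hold, with a larger $M$, on all
networks near $B^0$.

\medskip
\emph{Step 5: choice of parameters.}
Fix $\beta$ small and $n_1$ large, and let $n_0\to\infty$ with
$\eta=n_1/(\beta n_0)$. Then $\eta\log n_0\to0$. So \eqref{eq:poor},
\eqref{eq:L1} and \eqref{eq:welfare} give (i) and (ii) on all complete networks
near $B^0$. These form an open set. It contains the Fickian networks obtained by
adding one small number to every rate of $B^0$.

For the last assertion, merge the offshore nodes into one reserve, with rate
$\kappa_i$ to $i\in F$ and rate $n_0\kappa_i$ from $i$. Merge the coastal nodes
likewise, with rates $1/f$ and $n_1/f$. The equations for the group totals are
unchanged, and the proof used only these. \qed

\subsection{Other Proofs}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:price}}]
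By concavity, $C\mapsto fu(C/f)-u(C)$ is nondecreasing. For power utility,
$fu(C/f)=f^\sigma u(C)$ and $u(0)=0$. Both upper bounds thus follow from
\eqref{eq:bounds}. On the networks of Theorem~\ref{th:main} we have
$\Wst\le u(C^\circ)+(f-1)u(\varepsilon\bar m)$ and
$\Wmax\ge fu(C^\circ/f)-\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:size}}]
For the lower bound, use the construction above with $n_1=f$, $n_0=n-2f-1$ and
$\eta=(\log n)^{-2}$. Then $\beta=f(\log n)^2/n_0$, and \eqref{eq:par} holds for
large $n$. By \eqref{eq:welfare}, $W_E\ge-M$. By \eqref{eq:poor},
$\Wst\le(f-1)\log\beta+M$. The bound follows.

For the upper bound, take any Fickian network and put
$H=\frac12\min\{\ell,H^\circ\}$. Define $x_i=1$ on $F$ and $x_Z=\one_Z+v$, where
$v=H(-L_Z-HI)^{-1}\one_Z$. Since $H<\ell$, the inverse equals
$\int_0^\infty e^{t(L_Z+HI)}dt$, so $v\ge0$. By symmetry $L\one=0$. Therefore
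$(L+HI)x$ vanishes on $Z$, and its components on $F$ are at least $H$. Their sum
is $H\tot x$. Using symmetry again,
\[
\langle\one_Z,v\rangle\le\frac{H\,|Z|}{\ell-H}\le|Z|,
\]
so $\tot x\le2n$.

In the steady state proportional to $x$, every extractor thus receives at least a
fraction $1/(2n)$ of the total catch, and one of them at least $1/f$. The total is
$\Psi(H)\ge\widehat C/2$, by concavity of $\Psi$. Hence
\[
\Wst\ge f\log(\widehat C/2)-\log f-(f-1)\log(2n).
\]
Subtracting this from $\Wmax\le f\log(\widehat C/f)$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:nores}}]
Choose the time unit so that $K/\Gamma=\gamma:=21/20$. By \eqref{eq:mass}, a
steady state or a cycle has $\overline{\log m}=K-\gamma\overline H$. Its welfare
is therefore
\[
W=nK+\sum_{i=1}^n\bigl(\overline{\log h_i}-\gamma\overline H\bigr).
\]
Let $n=k+3$. In $B^0$ set $b_{12}=b_{23}=1$ and $b_{31}=1/2$. For each of the $k$
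nodes $j\ge4$, set $b_{3j}=1/(2k)$ and $b_{j1}=4$. Define
\[
p(\xi)=1+\xi+\xi^2,\qquad \psi(H)=-\log p\bigl((1-H)^+\bigr)-\gamma H .
\]
The function $\psi$ decreases on $[1,\infty)$, and
$\psi(0)=-\log3<-\gamma=\psi(1)$. On $[0,1]$, the derivative of
$\xi\mapsto\psi(1-\xi)$ has the sign of $21\xi^2-19\xi+1$. So $\psi$ attains its
maximum $\psi^*$ at $H^*=1-\xi$, where $\xi\in(0,1/10)$ is the smaller root of
this polynomial.

\emph{Steady states.} Let $y$ be the shares. The inequalities $h_2,h_3\ge0$ read
$y_1\ge(1-H)y_2$ and $y_2\ge(1-H)y_3$. Hence $y_3\le1/p((1-H)^+)$. If $H\le4$,
then $2kh_j\le y_3$ for $j\ge4$, and so $\log(2kh_j)-\gamma H\le\psi^*$. If
$H>4$, the mean of $\log(2kh_j)-\gamma H$ over $j\ge4$ is at most
$\log(2H)-\gamma H\le\log8-4\gamma<\psi^*$. For $i\le3$ we have
$\log h_i-\gamma H\le0$. Thus, on $B^0$,
\begin{equation}\label{eq:ring}
\Wst\le nK+k\bigl(\psi^*-\log(2k)\bigr).
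\end{equation}

\emph{A cycle.} For small $\alpha,\eta>0$, let $z=e^{-H^*t}v$, where
\[
v_3=1+\alpha\cos2t,\qquad v_2=v_3'+(\xi+\eta)v_3,\qquad
v_1=v_2'+(\xi+\eta)v_2,
\]
and $v_j=\eta/k$ for $j\ge4$. The components of $e^{H^*t}(Lz-z')$ at nodes $1$,
$2$, $3$ and $j\ge4$ are
\[
\frac{v_3}2+4\eta-\xi v_1-v_1',\qquad \eta v_2,\qquad \eta v_3,\qquad
\frac{v_3-2(4-H^*)\eta}{2k}.
\]
These and $v$ are positive for small $\alpha$ and $\eta$. Since
$\varphi(0+)=\infty$, we obtain a sustainable seasonal policy, with $H_E=H^*$.
Along its cycle, $h_1,h_2,h_3$ and $2kh_j$ do not depend on $k$.

Let $\omega(\alpha)$ be the mean of $\log(1+\alpha\cos t)$, which is strictly
decreasing on $[0,1)$. As $\eta\to0$,
\[
\overline{\log(2kh_j)}-\gamma H^*\ \longrightarrow\
\psi^*+\omega(\alpha)-\omega\Bigl(\alpha\,\frac{|p(\xi+2\mathrm i)|}{p(\xi)}\Bigr).
\]
The limit exceeds $\psi^*$, because $|p(\xi+2\mathrm i)|\ge2+4\xi>p(\xi)$. Fix
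$\alpha$, and then $\eta$, so that the left side equals $\psi^*+\varepsilon$ with
$\varepsilon>0$. Then
\[
W_E\ge nK+k\bigl(\psi^*+\varepsilon-\log(2k)\bigr)-M,
\]
with $M$ independent of $k$. For large $k$ this exceeds the bound
\eqref{eq:ring}.

The strict inequality persists on complete networks near $B^0$. Indeed, $W_E$ is
continuous by Lemma~\ref{lem:season}(ii). Moreover, $\Wst$ is upper
semicontinuous in $B$, because steady states are bounded and a limit of steady
states is either a steady state or zero with zero catch.
\end{proof}

\end{document}
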